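\documentclass[preprint,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\overline B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{Definition}{Definition}

\begin{document}
\begin{frontmatter}
\title{A short proof of the local characterization of strongly convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Weber and Rei\ss ig characterized strong convexity of a closed, connected subset
$\Omega$ of a real Hilbert space of dimension at least $2$ by a pointwise version of
its modulus of convexity $\delta_\Omega$. We give a short proof that compares plane
sections of $\Omega$ with a circle. It shows that the lower limit in their pointwise
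criterion may be replaced by an upper limit. Their theorem that
$\delta_\Omega(\eps)/\eps^2$ has a finite limit at $0$, for closed convex proper
subsets with at least two points, follows at once.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{s:intro}
For closed, connected subsets of Euclidean space, convexity is a local property. This
is the theorem of Tietze and Nakajima \cite{Tietze,Nakajima}. Its counterparts for
strong convexity, where two points of a set are required to span a lens inside the
set, go back to Mayer \cite{Mayer}. For further characterizations of strong convexity,
see \cite{GoncharovIvanov,NourTakche}. The subject of this paper is a criterion that
involves only the midpoints of short chords.

Let $X$ be a real Hilbert space with $\dim X\geq 2$. We write $\ip{\cdot}{\cdot}$ and
$\|\cdot\|$ for its inner product and norm, and put
$\ball(c,r)=\{z\in X \mid \|z-c\|\leq r\}$ for $r\geq 0$.
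\begin{Definition}
For $r>0$ and $x,y\in X$, the \textit{lens} $L_r(x,y)$ consists of the points that lie
in every closed ball of radius $r$ containing $x$ and $y$. Thus $L_r(x,y)=X$ if
$\|x-y\|>2r$. A set $\Omega\subseteq X$ is \textit{$r$-convex} if
$L_r(x,y)\subseteq\Omega$ whenever $x,y\in\Omega$, and \textit{strongly convex} if this
holds for some $r$.
\end{Definition}
The \textit{modulus of convexity} of $\Omega$ \cite{Polyak} is given for $\eps>0$ by
\begin{equation}
\label{e:delta}
\delta_\Omega(\eps)=\sup\big\{\delta\geq0 \;\big|\; \ball((x+y)/2,\delta)\subseteq\Omega
\text{ for all } x,y\in\Omega \text{ with } \|x-y\|=\eps\big\},
\end{equation}
where $\sup\emptyset=-\infty$. Balashov and Repov\v{s} \cite{BalashovRepovs} proved that
a closed, convex set with $\delta_\Omega(\eps)=C\eps^2+o(\eps^2)$, $C>0$, is
$1/(8C)$-convex, and that this radius is optimal. Weber and Rei\ss ig
\cite{WeberReissig} then showed that $\delta_\Omega(\eps)/\eps^2$ has a limit for every
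closed, convex set, and gave a criterion in which one end of the chord is kept fixed.
Their proofs use a Hilbert space version of Mayer's theorem and characterizations of
convexity and of $r$-convexity by chords whose lengths belong to a null sequence. As in
\cite{BalashovRepovs}, the radius $2r$ is obtained first, and is then improved to $r$
by iterating a geometric construction.

We prove both results of Weber and Rei\ss ig without any of these steps. The
observation behind the proof is that, wherever the boundary of a plane section of
$\Omega$ is twice differentiable, Taylor's formula turns the midpoint condition into the
sharp lower bound $1/r$ on the curvature. The remaining points of the boundary can be
ignored because its slope is monotone. Apart from basic properties of concave functions
of one variable, the only result we quote is Lebesgue's theorem on the derivative of a
monotone function.

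The passage from curvature to discs is classical. Blaschke \cite{Blaschke} showed that
a smooth planar convex body of curvature at least $1/r$ lies in a disc of radius $r$
through any prescribed boundary point. Strantzen showed that a bound almost everywhere
suffices \cite[Lemma 9.11]{BrooksStrantzen}. Another proof is due to R\'ev\'esz
\cite[Corollary 7]{Revesz}, who also uses the monotonicity of the tangent direction to
integrate such a bound. The variant needed here is proved in a few lines in
Section \ref{s:Blaschke}.

\section{The main results}
\label{s:results}
We first recall the pointwise modulus introduced in \cite{WeberReissig}.
\begin{Definition}
For $x\in\Omega\subseteq X$ and $\eps>0$, let $\delta^\circ_{\Omega,x}(\eps)$ be the
supremum of all $\delta\geq0$ such that $(x+y)/2+\delta v\in\Omega$ for every
$y\in\Omega$ with $\|x-y\|=\eps$ and every unit vector $v$ orthogonal to $x-y$.
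\end{Definition}
Every $\delta$ admitted in \eqref{e:delta} is admitted here, so
\begin{equation}
\label{e:compare}
\delta^\circ_{\Omega,x}\geq\delta_\Omega\qquad\text{for all } x\in\Omega.
\end{equation}
All limits below are taken in the extended real line.
\begin{Theorem}
\label{t:limit}
If $\Omega\subseteq X$ is closed and convex, then
$\lim_{\eps\downarrow0}\delta_\Omega(\eps)/\eps^2$ exists and equals
$\inf_{\eps>0}\delta_\Omega(\eps)/\eps^2$. It is finite if $\Omega\neq X$ and $\Omega$
has at least two points.
\end{Theorem}
\begin{Theorem}
\label{t:main}
For a closed, connected set $\Omega\subseteq X$ and $r>0$, the following are equivalent:
\begin{itemize}
\item[(i)] $\Omega$ is $r$-convex.
\item[(ii)] $\lim_{\eps\downarrow0}\delta_\Omega(\eps)/\eps^2$ exists and is at least
$1/(8r)$.
\item[(iii)] $\Omega$ is convex, and every $x\in\Omega$ satisfies
$\liminf_{\eps\downarrow0}\delta^\circ_{\Omega,x}(\eps)/\eps^2\geq1/(8r)$.
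\end{itemize}
\end{Theorem}
These are Theorems 2.1 and 2.2 of \cite{WeberReissig}, with the value of the limit made
explicit. Sets with fewer than two points have to be left out of the finiteness
assertion, since their modulus is identically $+\infty$. Both theorems will be derived
from one statement, in which the lower limit of (iii) is relaxed to an upper limit.
\begin{Prop}
\label{p:key}
Let $\Omega\subseteq X$ be closed and convex, let $r>0$, and suppose that
\begin{equation}
\label{e:limsup}
\limsup_{\eps\downarrow0}\delta^\circ_{\Omega,x}(\eps)/\eps^2\geq1/(8r)
\qquad\text{for all } x\in\Omega.
\end{equation}
Then $\Omega$ is $r$-convex.
\end{Prop}
This statement appears to be new. It contains \cite[Proposition 5.3]{WeberReissig},
which requires one sequence of chord lengths that works at all points of $\Omega$. The
freedom to let the lengths depend on $x$ is already relevant to Theorem \ref{t:main}.
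In \cite{WeberReissig} the implication (iii) $\Rightarrow$ (i) is deduced from the cited
proposition, but (iii) directly provides an estimate only for $\eps$ below a threshold
depending on $x$, and this dependence is not discussed there. No question of uniformity
arises in the argument below.

Sections \ref{s:prelims} and \ref{s:Blaschke} contain three auxiliary lemmas, and the
results above are proved in Section \ref{s:proofs}.

\section{Preliminaries}
\label{s:prelims}
\textit{Lebesgue's theorem} \cite[Chapter 5]{Royden} states that a nonincreasing real
function $\sigma$ on an interval is differentiable almost everywhere, and that
\begin{equation}
\label{e:Lebesgue}
\sigma(t_2)-\sigma(t_1)\leq\int_{t_1}^{t_2}\sigma'(t)\,dt\qquad\text{for } t_1<t_2.
\end{equation}
A concave real function $f$ on an open interval has a nonincreasing right derivative
$p$, and $f(t_2)-f(t_1)=\int_{t_1}^{t_2}p(t)\,dt$ \cite[Section 24]{Rockafellar}. Wherever
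$p$ is differentiable, hence almost everywhere, we define the \textit{curvature}
\[
\kappa_f(t)=\frac{-p'(t)}{(1+p(t)^2)^{3/2}}\geq0.
\]

The next estimate is well known; compare \cite[Proposition 3.3]{WeberReissig}.
\begin{Lemma}
\label{l:easy}
An $r$-convex set $\Omega\subseteq X$ is convex and satisfies
$\delta_\Omega(\eps)\geq\eps^2/(8r)$ for all $\eps>0$.
\end{Lemma}
\begin{proof}
Lenses are convex, so $\Omega$ is convex. Let $x,y\in\Omega$ have distance $\eps$ and
midpoint $m$. If $x,y\in\ball(c,r)$, then $\eps\leq2r$, and the parallelogram law gives
$\|m-c\|\leq\sqrt{r^2-\eps^2/4}\leq r-\eps^2/(8r)$. Hence
$\ball(m,\eps^2/(8r))\subseteq L_r(x,y)\subseteq\Omega$.
\end{proof}

We also need a uniform special case of the theorem of Tietze and Nakajima. For
completeness we prove it by shortening chains, an idea that goes back to Birkhoff
\cite{Birkhoff}; see \cite{BjorndahlKarshon} for a related proof by shortest paths.
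\begin{Lemma}
\label{l:convex}
Let $\Omega\subseteq X$ be closed and connected, and let $\eta>0$. If $(x+y)/2\in\Omega$
for all $x,y\in\Omega$ with $\|x-y\|\leq2\eta$, then $\Omega$ is convex.
\end{Lemma}
\begin{proof}
Call $z_0,\dots,z_n\in\Omega$ a chain if $\|z_i-z_{i-1}\|\leq\eta$ for all $i$. As
$\Omega$ is connected, any $x,y\in\Omega$ are joined by a chain, and by repeating a point
we can make $n$ even. Let $K$ be the compact set $\Omega\cap\conv\{z_0,\dots,z_n\}$. Among
all chains in $K$ that join $x$ to $y$ in $n$ steps, pass to one that minimizes
$\sum_i\|z_i-z_{i-1}\|^2$. For $0<i<n$, replacing $z_i$ by $m_i=(z_{i-1}+z_{i+1})/2$ gives
another such chain and lowers the sum by $2\|z_i-m_i\|^2$. So $z_i=m_i$ for all these
$i$, whence $(x+y)/2=z_{n/2}\in\Omega$. Being closed and midpoint convex, $\Omega$ is
convex.
\end{proof}

\section{The theorem of Blaschke and Strantzen for concave functions}
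\label{s:Blaschke}
\begin{Lemma}
\label{l:circle}
Let $a,r>0$, and let $f\colon(-a,a)\to[0,\infty)$ be concave with $\kappa_f\geq1/r$
almost everywhere. Then $a\leq r$, and
\begin{equation}
\label{e:g}
f(t)\geq g(t):=\sqrt{r^2-t^2}-\sqrt{r^2-a^2}\qquad\text{for } |t|<a.
\end{equation}
\end{Lemma}
\begin{proof}
Let $p$ be the right derivative of $f$. The function $\varphi(q)=q/\sqrt{1+q^2}$ is
strictly increasing, so $\sigma=\varphi\circ p$ is nonincreasing, and
$\sigma'=-\kappa_f\leq-1/r$ almost everywhere. By \eqref{e:Lebesgue}, the function
$\sigma(t)+t/r$ is nonincreasing on $(-a,a)$. Since $|\sigma|<1$, this forces $2a/r\leq2$,
that is, $a\leq r$.

Now $\varphi(g'(t))=-t/r$, so $p(t)-g'(t)$ has the same sign as the nonincreasing
function $\sigma(t)+t/r$. For each $t$, therefore, $f-g$ is nondecreasing on $(-a,t]$ or
nonincreasing on $[t,a)$. For all $\tau$ in the interval in question we get
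$f(t)-g(t)\geq f(\tau)-g(\tau)\geq-g(\tau)$, and $g(\tau)\to0$ as $\tau\to\pm a$.
\end{proof}

\section{Proof of the main results}
\label{s:proofs}
The following lemma links the pointwise modulus to the curvature of plane sections.
\begin{Lemma}
\label{l:Taylor}
Let $\Omega\subseteq X$ be convex, $m\in X$, $a>0$, and let $e,u\in X$ be orthonormal.
Suppose that $f(t)=\max\{s\in\R\mid m+te+su\in\Omega\}$ exists for $|t|<a$. Then $f$ is
concave, and wherever $\kappa_f(t)$ is defined, the point $x=m+te+f(t)u$ satisfies
\[
\limsup_{\eps\downarrow0}\delta^\circ_{\Omega,x}(\eps)/\eps^2\leq\kappa_f(t)/8.
\]
\end{Lemma}
\begin{proof}
Concavity of $f$ follows from convexity of $\Omega$. Let $p$ be the right derivative of
$f$, and put $k=-p'(t)\geq0$. Integration of $p(t+\tau)=p(t)-k\tau+o(\tau)$ gives
\[
f(t+\tau)=f(t)+p(t)\tau-k\tau^2/2+o(\tau^2).
\]
For small $\eps>0$ there is, by continuity, some $h\in(0,\eps]$ such that the point
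$y=m+(t+h)e+f(t+h)u$ of $\Omega$ has distance $\eps$ from $x$. Let $\ell$ be the affine
function that agrees with $f$ at $t$ and $t+h$, let $q$ be its slope, and put
$w=\sqrt{1+q^2}$. Then $\eps=hw$, and $q\to p(t)$ as $\eps\downarrow0$. The expansion of
$f$ yields, uniformly for $0\leq\tau\leq h$,
\begin{equation}
\label{e:height}
(f-\ell)(t+\tau)=k\tau(h-\tau)/2+o(h^2)\leq kh^2/8+o(h^2).
\end{equation}

Suppose that $c>0$ and that $\delta^\circ_{\Omega,x}(\eps)>c\eps^2$ for a sequence of
values $\eps\downarrow0$. We have to show that $c\leq\kappa_f(t)/8$. The unit vector
$v=(u-qe)/w$ is orthogonal to $y-x$, so for these $\eps$ the convex set $\Omega$ contains
$(x+y)/2+c\eps^2v$. This point equals $m+(t+\tau)e+su$, where
\[
\tau=h/2-ch^2qw,\qquad s-\ell(t+\tau)=c\eps^2(1+q^2)/w=ch^2w^3.
\]
For small $\eps$ we have $0\leq\tau\leq h$, and $s\leq f(t+\tau)$ by the definition of
$f$. So \eqref{e:height} gives $cw^3\leq k/8+o(1)$, which in the limit reads
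$c\leq\kappa_f(t)/8$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:key}]
Let $x,y\in\Omega$. As $L_r(x,x)=\{x\}$, we may assume $x\neq y$ and write $x=m-ae$,
$y=m+ae$ with $a>0$ and $\|e\|=1$. For a unit vector $u$ orthogonal to $e$, define
\[
f_u(t)=\sup\{s\in\R\mid m+te+su\in\Omega\}\in[0,\infty],\qquad |t|<a.
\]
Since $\Omega$ is closed and convex,
\begin{equation}
\label{e:below}
m+te+su\in\Omega\qquad\text{whenever } |t|<a,\ s\in\R \text{ and } 0\leq s\leq f_u(t).
\end{equation}
If $f_u$ is infinite at one point, then it is infinite everywhere, as one sees by taking
convex combinations with $x$ or $y$. Otherwise the suprema are attained, and
\eqref{e:limsup} and Lemma \ref{l:Taylor} give $\kappa_{f_u}\geq1/r$ almost everywhere.
By Lemma \ref{l:circle}, for each $u$,
\begin{equation}
\label{e:alternative}
\text{either}\quad f_u\equiv\infty,\qquad\text{or}\quad a\leq r\ \text{ and }\ f_u\geq g,
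\end{equation}
with $g$ as in \eqref{e:g}.

Suppose first that $a\leq r$, and let $z\in L_r(x,y)$. Write $z=m+te+su$ with $s\geq0$ and
a unit vector $u$ orthogonal to $e$, and put $b=\sqrt{r^2-a^2}$. The ball $\ball(m-bu,r)$
contains $x$ and $y$, hence also $z$, so $t^2+(s+b)^2\leq r^2$. Thus either $z\in\{x,y\}$,
or $|t|<a$ and $s\leq g(t)\leq f_u(t)$. By \eqref{e:below}, $z\in\Omega$.

Suppose now that $a>r$. By \eqref{e:alternative} and \eqref{e:below}, $\Omega$ contains the
slab $\{z\in X\mid|\ip{z-m}{e}|<a\}$. In particular, it contains $m\pm Au$ for a fixed
unit vector $u$ orthogonal to $e$ and all $A>r$. The same conclusion, applied to this pair
in place of $x,y$, shows that $\Omega$ contains $\{z\in X\mid|\ip{z-m}{u}|<A\}$ for all
$A>r$. So $\Omega=X=L_r(x,y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:limit}]
Let $\lambda=\limsup_{\eps\downarrow0}\delta_\Omega(\eps)/\eps^2$. If $r>0$ and
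$1/(8r)\leq\lambda$, then $\Omega$ is $r$-convex by \eqref{e:compare} and Proposition
\ref{p:key}, so $\delta_\Omega(\eps)/\eps^2\geq1/(8r)$ for all $\eps>0$ by Lemma
\ref{l:easy}. Also $\delta_\Omega\geq0$, since $\Omega$ is convex. Hence
$\inf_{\eps>0}\delta_\Omega(\eps)/\eps^2\geq\lambda$, which proves the first assertion.
If $\lambda=\infty$, then $\Omega$ is $r$-convex for every $r>0$. If in addition $\Omega$
contains two points $x\neq y$, the choice $r<\|x-y\|/2$ gives $\Omega=X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Lemma \ref{l:easy} and Theorem \ref{t:limit} show that (i) implies (ii). If (ii) holds,
then $\delta_\Omega>0$ on some interval $(0,2\eta]$. So $\Omega$ is convex by Lemma
\ref{l:convex}, and (iii) follows from \eqref{e:compare}. Finally, (iii) implies (i) by
Proposition \ref{p:key}.
\end{proof}

\end{document}
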